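# A Nearest-Point Proof of Convergence for the Reflection-Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Kruk showed that, for a consistent convex feasibility problem in Euclidean space, cyclic projections still converge to a solution when one constraint is an obtuse cone and is handled by a reflection. We give a short, self-contained proof. In the closure of the orbit, take a point nearest to a given solution. Its reflection is a solution, and this solution is the limit. No asymptotic estimate on the iterates is needed.

With a rule for breaking ties, the same argument dispenses with the cone. In Euclidean space, the method converges for all consistent problems and all starting points exactly when the reflected closed convex set has nonempty interior.

**Key Words.** Convex feasibility problems, obtuse cones, projection methods, reflections.

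## 1. Introduction

In what follows, $\mathbb X$ denotes a Euclidean space. We are given closed convex sets $C_1,\dots,C_N\subseteq\mathbb X$, whose projectors are $P_1,\dots,P_N$, and a closed convex cone $K\subseteq\mathbb X$, whose reflector is $R_K:=2P_K-I$. To find a point of

$$C:=K\cap C_1\cap\cdots\cap C_N,$$

the reflection-projection method starts from any $x_0\in\mathbb X$ and iterates

$$x_{k+1}:=Tx_k,\qquad T:=P_N\cdots P_1R_K. \tag{1}$$

Since $T$ fixes each point of $C$, it makes no difference whether the iteration is stopped on reaching $C$. Bauschke and Kruk (Ref. 1, Theorem 3.1) proved that $(x_k)$ converges to a point of $C$ whenever $C\ne\emptyset$ and $K$ is obtuse (Definition 2.2).

Their proof draws on the Moreau decomposition, firm nonexpansiveness, and the theory of Fejér monotone sequences. Its core is a chain of $N$ distance estimates, which shows that every cluster point of $(R_Kx_k)$ is feasible. Convergence is then transferred to the intermediate iterates and finally to $(x_k)$. Later, Dao and Phan (Ref. 2) obtained linear convergence through finer estimates, under a regularity assumption on the constraints. For projection methods within the general theory of quasi-nonexpansive operators, see Ref. 3.

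Our purpose is to prove the theorem of Ref. 1, with no added hypothesis, by examining a single point. Fix $c\in C$, and let $y$ be nearest to $c$ in the closure of the orbit. A projection that moved $R_Ky$ would make $Ty$ nearer still. Hence, $R_Ky$ lies in every $C_i$, and obtuseness puts it in $K$.

Combining compactness with a strict decrease of distance is a classical idea; see Edelstein (Ref. 4), Diaz and Metcalf (Ref. 5), and, for paracontractions such as projectors, Elsner, Koltracht, and Neumann (Ref. 6). The observation that $R_K$ maps into an obtuse cone $K$ belongs to Ref. 1, and we reprove it in two lines. What we add is the direct application of the classical idea to (1), together with a tie-breaking rule that replaces obtuseness by the weakest possible condition on $K$. None of the cited results is used in our proofs.

Section 2 derives the elementary facts that we need. The convergence proof occupies Section 3. Section 4 treats reflections in sets with nonempty interior, and Section 5 concludes.

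## 2. Preliminaries

**Definition 2.1.** Projector and Reflector. For a nonempty closed convex set $S\subseteq\mathbb X$, we write $P_Sx$ for the point of $S$ nearest to $x$, and $R_Sx:=2P_Sx-x$. Both maps fix each point of $S$.

**Definition 2.2.** Obtuse Cone. A closed convex cone $K$ is called obtuse if it contains

$$K^\oplus:=\{u\in\mathbb X:\langle u,v\rangle\ge0,\ \forall v\in K\}.$$

The next two statements are standard. In both, $S$ is nonempty, closed, and convex, $x\in\mathbb X$, and $p:=P_Sx$.

**Fact 2.1.** The map $P_S$ is continuous, and

$$\langle p-x,s-p\rangle\ge0,\qquad\forall s\in S. \tag{2}$$

**Proof.** On $[0,1]$, the function $t\mapsto\|p+t(s-p)-x\|^2$ is smallest at $0$. Its derivative there is thus nonnegative, which is (2). If $p':=P_Sx'$, then adding (2) for $(x,s)=(x,p')$ and for $(x',p)$ gives $\|p-p'\|^2\le\langle x-x',p-p'\rangle$. Hence, $\|p-p'\|\le\|x-x'\|$. □

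**Lemma 2.1.** Let $s\in S$. Then, neither $P_S$ nor $R_S$ increases the distance to $s$. If $x\notin S$, then $\|P_Sx-s\|<\|x-s\|$.

**Proof.** Expanding the squares, we find, for every $\lambda\in\mathbb R$,

$$\|x-s\|^2-\|x+\lambda(p-x)-s\|^2=\lambda(2-\lambda)\|p-x\|^2+2\lambda\langle p-x,s-p\rangle. \tag{3}$$

Take $\lambda=1$ and $\lambda=2$, and apply (2). □

## 3. Convergence of the Method

**Theorem 3.1.** (Bauschke and Kruk.) If $K$ is obtuse and $C\ne\emptyset$, then, for every $x_0\in\mathbb X$, the sequence (1) converges to a point of $C$.

**Proof.** By Lemma 2.1, the distance from $x_k$ to any given point of $C$ is nonincreasing in $k$. Hence,

$$\Omega:=\operatorname{cl}\{x_0,x_1,\dots\}$$

is compact, and $T(\Omega)\subseteq\Omega$ because $T$ is continuous. Fix $c\in C$, choose $y\in\Omega$ nearest to $c$, and set $r:=R_Ky$.

*Step 1. $r\in K$.* Let $p:=P_Ky$. Since $p+K\subseteq K$, inequality (2) gives $p-y\in K^\oplus\subseteq K$. Thus, $r=p+(p-y)\in K$.

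*Step 2. $r$ lies in every $C_i$.* Otherwise, let $i$ be the first index with $r\notin C_i$. Then, $Ty=P_N\cdots P_ir$, and Lemma 2.1 gives

$$\|Ty-c\|\le\|P_ir-c\|<\|r-c\|\le\|y-c\|.$$

As $Ty\in\Omega$, this contradicts the choice of $y$.

*Final Step. $x_k\to r$.* Since $r\in C$, the sequence $(\|x_k-r\|)$ is nonincreasing. Since $r=Ty\in\Omega$, its infimum is $0$. □

**Remark 3.1.** We compare this argument with earlier ones.

(i) In Ref. 1, Remark 3.1(v), the main labor is identified as showing that all cluster points are feasible. Here, one feasible point suffices, and Step 2 supplies it. The $N$ estimates, their telescoping, and the auxiliary sequences are not needed, nor is the Moreau decomposition.

(ii) The proof in Ref. 1 also shows that the intermediate iterates $R_Kx_k$ and $P_i\cdots P_1R_Kx_k$ converge. This follows here at once: by Lemma 2.1, they lie within $\|x_k-r\|$ of $r$.

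(iii) The minimizer $y$ itself may be infeasible. Take $\mathbb X=C_1=\mathbb R$, $N=1$, $K=[0,\infty)$, $x_0=-1$, and $c=0$. Then, $Tx=|x|$ and $\Omega=\{-1,1\}$, so $y=-1$ is an allowed choice. In particular, $T$ need not be a paracontraction in the sense of Ref. 6. Passing from $y$ to $R_Ky$ overcomes this.

(iv) The proof relies on compactness. It gives no rate, and it does not address the weak convergence in Hilbert space mentioned in Ref. 1, Remark 3.1(ii).

## 4. Sets with Nonempty Interior

The proof of Theorem 3.1 is complete. We now show that its method reaches further. In Remark 3.1(iii), two points of $\Omega$ tie for the least distance to $c$. If such ties are broken by the distance to an interior point of $K$, then the minimizer is itself feasible, and Step 1 becomes unnecessary. Relaxations and several reflections can be admitted at no extra cost.

**Theorem 4.1.** Let $S_1,\dots,S_m\subseteq\mathbb X$ be closed convex sets whose intersection $S$ is nonempty. Let

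$$U_i:=I+\lambda_i(P_{S_i}-I),\qquad 0<\lambda_i\le2,$$

and $U:=U_m\cdots U_1$. Assume that some $z\in\mathbb X$ is interior to every $S_i$ for which $\lambda_i=2$. Then, for every $x_0\in\mathbb X$, the sequence $(U^kx_0)$ converges to a point of $S$.

**Proof.** Fix $c\in S$, and order the pairs

$$f(x):=(\|x-c\|,\|x-z\|)$$

lexicographically, writing $\prec$ for the strict order.

*Step 1. $f(U_ix)\prec f(x)$ whenever $x\notin S_i$.* Let $p:=P_{S_i}x\ne x$. By (2) and (3), the first entry of $f$ does not increase, and it decreases strictly if $\lambda_i<2$. If $\lambda_i=2$, apply (2) to $s:=z-\varepsilon(p-x)$, which lies in $S_i$ for small $\varepsilon>0$. We obtain

$$\langle p-x,z-p\rangle\ge\varepsilon\|p-x\|^2>0.$$

By (3) with $s=z$, the second entry then decreases strictly.

*Final Step.* Each $U_i$ fixes the points of $S_i$. Thus, Step 1 gives $f(Ux)\prec f(x)$ for all $x\notin S$. By (2) and (3), $U$ does not increase the distance to any point of $S$. As before, the closure $\Omega$ of the orbit is compact and $U(\Omega)\subseteq\Omega$. Among the points of $\Omega$ nearest to $c$, choose $y$ nearest to $z$. Then, $y$ minimizes $f$ on $\Omega$, so $y\in S$. Therefore, $(\|U^kx_0-y\|)$ is nonincreasing, and its infimum is $0$. □

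**Corollary 4.1.** Let $K\subseteq\mathbb X$ be any nonempty closed convex set, not necessarily a cone. The following are equivalent:

(i) $K$ has nonempty interior.

(ii) For every finite family of closed convex sets $C_1,\dots,C_N$ with $C\ne\emptyset$ and every $x_0\in\mathbb X$, the sequence (1) converges to a point of $C$.

**Proof.** Theorem 4.1 shows that (i) implies (ii). If (i) fails, then the convex set $K$ lies in a hyperplane. Pick $c\in K$ and a normal vector $u\ne0$ of that hyperplane. Then, $P_K(c\pm u)=c$. With $N=1$, $C_1:=c+\mathbb Ru$, and $x_0:=c+u$, we have $c\in C$, yet $x_k=c+(-1)^ku$ diverges. □

**Remark 4.1.** The hypothesis of Theorem 4.1 relates to earlier work as follows.

(i) An obtuse cone $K$ has nonempty interior, as noted in Ref. 1, Remark 2.1(i). Indeed, a vector orthogonal to $K$ lies in $K^\oplus\subseteq K$ and so is zero. Thus, $K$ contains a basis of $\mathbb X$, and with it the open set of all positive combinations of that basis. Theorem 4.1 therefore gives a second proof of Theorem 3.1, one that does not use $R_K(\mathbb X)\subseteq K$.

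(ii) The point $z$ need not be feasible. In particular, Corollary 4.1 imposes no constraint qualification: $C$ may lie entirely in the boundary of $K$.

(iii) Alternating reflections in two adjacent quadrants of the plane can diverge [Ref. 1, Remark 3.1(iii)]. Hence, in Theorem 4.1, it is not enough for each reflected set to have an interior point of its own.

(iv) For methods that use reflections only, the importance of a full-dimensional solution set goes back to Motzkin and Schoenberg (Ref. 7). Here, the solution set may be a single point.

## 5. Conclusions

The convergence theorem for the reflection-projection method follows from the projection inequality (2) and one minimization over a compact set. A second minimization shows that, for consistent problems in Euclidean space, the only property required of the reflected closed convex set is a nonempty interior. As a condition on that set alone, this cannot be weakened.
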